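# Timely Multi-Process Estimation with Mixed Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ independent Ornstein–Uhlenbeck (OU) processes that share one sensor, one server and one erasure channel under a total sampling frequency constraint. We ask what changes if a sample may be a *linear combination* of the processes, chosen independently of their values. We first bound the sum mean square error (MSE) of every such policy from below. For Wiener processes this is the square-root bound of periodic scheduling. We show that mixing attains it exactly when service is constant, there are no erasures, and the diffusion coefficients come in equal pairs with at most two exceptions. The optimal sensor modulates the processes by carriers placed at an electrostatic equilibrium on the unit circle. On the same channel, with a slack sampling constraint, two OU processes with a common reversion rate are best tracked by alternating a weighted sum and difference. Finally, for arbitrary OU parameters and erasure probability, and exponential or constant service, a sensor that adds the processes with random signs is within a factor $2$ of the best linear policy without knowing their statistics. Any scheduler that does not know them can lose a factor $K/6$.

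## I. Introduction

We study how a shared sensor should divide one channel among processes with different statistics. The usual answer is a schedule, which assigns each packet to one process. In this work a packet still carries one real number, but that number may involve all of the processes.

When sampling times do not depend on the signal, the MSE of a Wiener or OU process is a function of the age of information (AoI), and threshold policies are optimal for one process [3], [4]. For several sources, maximum-age-first (MAF) scheduling is optimal under symmetric age penalties [5], and Whittle index policies handle unequal processes [6]. In slotted time, the best schedule for two Gauss–Markov processes is found in [7], and optimal schedules for more are studied in [8]. For weighted AoI, the basic benchmark is the square-root bound [9]. Schedules generally miss it because the ideal periods do not fit together, so it is approached only within constant factors [10], [11]. Linear codes for vector sources appear in [12], [13], which study the capacity or power needed to keep the error of an unstable source bounded.

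The closest works are those of Banawan, Arafa and Seddik [1], [2]. They track non-identical OU processes through an exponential server with erasures, under MAF scheduling, and optimize the waiting times. MAF gives a nearly constant process as many samples as a volatile one. This raises our question: *can that loss be removed by changing what is sampled, instead of the schedule?*

In this paper, we show that it can, and that the result can be better than every schedule. Optimality always refers to linear, signal-independent policies.

1. Theorem 1 is a lower bound for all such policies and all parameters.
2. Theorem 2 attains this bound for Wiener processes with constant service and no erasures, under a parity condition on the diffusion coefficients. The condition holds, for example, for any two classes of identical processes. Outside this setting the theorem gives an explicit upper bound.
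3. Theorem 3 finds the optimum for two OU processes with a common reversion rate, with constant service, no erasures and a slack sampling constraint. In the model of [1], the same policy beats every scheduler if the two processes are unequal and slowly reverting and the server is fast (Corollary 1).
4. Theorem 4 shows that random signs are within a factor $2$ of optimal for all parameters, whereas MAF can lose a factor of order $K$.

Several ingredients are borrowed. Alternating signs and Fourier modulation appear in the feedback codes of Ozarow [14] and Kramer [15]. The equilibrium problem goes back to Stieltjes [16, §6.7]. Our auxiliary receivers use proportionate updates, as in [17], and the factor $2$ parallels that of randomized schedulers which know the weights [10], [11]. To our knowledge, the lower bound for mixtures and the policies attaining the exact optima are new.

## II. System Model

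The vector $X_t\in\mathbb R^K$ has independent coordinates satisfying
$$dX^{[k]}_t=-\theta_kX^{[k]}_t\,dt+\sigma_k\,dB^{[k]}_t,\qquad X_0=0,$$
where the $B^{[k]}$ are standard Brownian motions, $\sigma_k>0$ and $\theta_k\ge0$. Starting from zero lets us include Wiener processes, for which $\theta_k=0$. Write $\lambda_k=2\theta_k$, $\Theta=\operatorname{diag}(\theta_k)$, $\Sigma=\operatorname{diag}(\sigma_k^2)$, and
$$V_k(t)=\operatorname{Var}X_t^{[k]}=\sigma_k^2\int_0^te^{-\lambda_ks}\,ds .$$

Whenever the server is free, the sensor may choose a vector $u\neq0$ and generate the time-stamped sample $u^TX_t$. Service times are i.i.d. copies of a variable $Y$ with mean $1/\mu$, which is either exponential, as in [1], or constant. Each served sample is erased independently with probability $\epsilon<1$, and the outcome is fed back at once.

A *linear policy* chooses the times and vectors causally, from past service times, past erasures and private or shared randomness. It never uses the values of $X$. A *scheduler* is a linear policy that uses only coordinate vectors. A mixture counts as one sample, as it does when the signals are summed before the sampler. As in [1], samples are not quantized.

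We require the expected number of samples in $[0,t]$ to be at most $(f_{\max}+o(1))t$. The number $N(t)$ of unerased samples generated by time $t$ then satisfies
$$\mathbb E N(t)\le (f+o(1))t,\qquad f\triangleq(1-\epsilon)\min\{f_{\max},\mu\}.\tag{1}$$

The receiver knows the process parameters and the vectors of the delivered samples, and forms the minimum MSE estimate $\hat X_t$. In our policies the vectors are determined by the delivery count or by a shared seed. The goal is to find
$$\beta^*=\inf_\pi\beta(\pi),\qquad \beta(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\|X_s-\hat X_s\|^2\,ds,$$
over all feasible linear policies $\pi$.

## III. Linear Policies: Problem Re-Formulation

In this section, we separate the service delay from the rest of the problem and derive the lower bound.

Let $S_n$ and $u_n$ be the time stamp and vector of the $n$th unerased sample. Let $P(t)$ be the conditional covariance of $X_t$ given the unerased samples *generated* by time $t$. Between stamps,
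$$\dot P=\Sigma-\Theta P-P\Theta .\tag{2}$$
At $S_n$, the covariance is replaced by its image under $\Psi_{u_n}$, where
$$\Psi_u(P)=P-\frac{Puu^TP}{u^TPu}=\min_{\ell\in\mathbb R^K}\,(I-\ell u^T)P(I-\ell u^T)^T .\tag{3}$$
The minimum is in the positive semidefinite order, so $\Psi_u$ is monotone and concave. We write $P(S_n)=P(S_n-)-v_nv_n^T$, and set
$$p_k(t)=\frac1t\int_0^t\mathbb EP_{kk}(s)\,ds,\qquad m_k=\mathbb Ee^{-\lambda_kY},\qquad d_k=\mathbb E\int_0^Ye^{-\lambda_ks}\,ds .$$
Note that $m_k=1-\lambda_kd_k$.

**Lemma 1.** *Every linear policy satisfies*
$$\beta(\pi)=\sum_k\sigma_k^2d_k+\limsup_{t\to\infty}\sum_km_kp_k(t).$$
*If $\beta(\pi)<\infty$, then $\mathbb EP_{kk}(t)=O(\sqrt t)$.*

**Proof.** By (2),
$$P_{kk}(t)=V_k(t)-\sum_{S_n\le t}v_{n,k}^2e^{-\lambda_k(t-S_n)}.$$
The receiver's error variance is the same expression with the sum restricted to $S_n+Y_n\le t$. The service time $Y_n$ is independent of $(S_n,v_n)$. Writing $\bar P_k=\mathbb EP_{kk}$, the MSE of process $k$ at time $t$ is therefore
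$$\mathbb E\Big[V_k(\min\{Y,t\})+e^{-\lambda_kY}\bar P_k\big((t-Y)^+\big)\Big].$$

If some $p_k(t)$ is unbounded, both sides of the claim are infinite. Otherwise, note that $\bar P_k$ starts at zero and grows at rate at most $\sigma_k^2$. Hence $\bar P_k(t)^2\le2\sigma_k^2\,t\,p_k(t)=O(t)$. The shift by $Y$ then changes the time average by $o(1)$, and $\mathbb EV_k(Y)=\sigma_k^2d_k$. ∎

**Theorem 1.** *For every feasible linear policy with $\beta(\pi)<\infty$, every limit point $p$ of $(p_k(t))_k$ satisfies*
$$\sum_{k=1}^K\Big(\frac{\sigma_k^2}{2p_k}-\theta_k\Big)\le f .\tag{4}$$
*Consequently,*
$$\beta^*\ge\underline\beta\triangleq\min_{r\ge0,\ \sum_kr_k\le f}\ \sum_{k=1}^K\Big(\sigma_k^2d_k+\frac{m_k\sigma_k^2}{2(r_k+\theta_k)}\Big).\tag{5}$$
*For Wiener processes, $\underline\beta=\|\sigma\|_1^2/(2f)+\|\sigma\|_2^2/\mu$.*

**Proof.** Fix $W=\operatorname{diag}(w_k)\succeq0$, and let $Q=W^{1/2}PW^{1/2}$. Between stamps,
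$$\frac{d}{dt}\,\frac12\operatorname{tr}Q^2=\sum_kw_k\sigma_k^2Q_{kk}-\sum_{j,k}(\theta_j+\theta_k)Q_{jk}^2\le\sum_kw_k^2\big(\sigma_k^2P_{kk}-\lambda_kP_{kk}^2\big).$$
At $S_n$, put $\tilde v=W^{1/2}v_n$ and $\Delta_n=\|\tilde v\|^2$. Then $\operatorname{tr}Q$ drops by $\Delta_n$, and $\frac12\operatorname{tr}Q^2$ drops by
$$\tfrac12\Delta_n^2+\tilde v^TQ(S_n)\tilde v\ge\tfrac12\Delta_n^2 .$$

Let $\delta_k=\sigma_k^2-\lambda_kp_k$, which is nonnegative because $P_{kk}\le V_k$. Along a sequence of times with $p(t)\to p$, Lemma 1 and Jensen's inequality give
$$\frac1t\,\mathbb E\sum_{S_n\le t}\Delta_n\to\sum_kw_k\delta_k,\qquad \limsup\frac1{2t}\,\mathbb E\sum_{S_n\le t}\Delta_n^2\le\sum_kw_k^2p_k\delta_k .$$
The Cauchy–Schwarz inequality and (1) yield
$$\Big(\sum_kw_k\delta_k\Big)^2\le2f\sum_kw_k^2p_k\delta_k .$$
Taking $w$ to be a coordinate vector shows that every $p_k>0$. Taking $w_k=1/p_k$ gives (4). For (5), use $r_k=\delta_k/(2p_k)$ in Lemma 1. When $\theta=0$, the minimizer has $r_k\propto\sigma_k$. ∎

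All of our policies use the same timing, which we call *regular waiting*. After a delivery, the sensor waits for $1/f-1/(\mu(1-\epsilon))$. After an erasure, it resamples at once with the same vector. It starts as if an unerased sample had been generated at $S_0=0$.

This rule is feasible, and the gaps $S_{n+1}-S_n$ are i.i.d. copies of a variable $G$ with mean $1/f$. The variance of $G$ is $(\mu(1-\epsilon))^{-2}$ for exponential service, and $\epsilon$ times this for constant service. Put
$$\rho_k=\mathbb Ee^{-\lambda_kG},\qquad g_k=\mathbb E\int_0^Ge^{-\lambda_ks}\,ds .$$

**Lemma 2.** *Under regular waiting, with $a_k(N)=\frac1N\sum_{n<N}\mathbb EP_{kk}(S_n)$,*
$$\beta(\pi)\le\sum_k\sigma_k^2d_k+\limsup_{N\to\infty}\,\sum_km_kf\Big(\mathbb E\int_0^GV_k(s)\,ds+g_ka_k(N)\Big).$$

**Proof.** The gap following $S_n$ is independent of $P(S_n)$. The expected integral of $P_{kk}$ over it is thus $\mathbb E\int_0^GV_k+g_k\mathbb EP_{kk}(S_n)$. Fix $c>1$ and sum over $n<N=\lceil cft\rceil$. These gaps cover $[0,t]$ except with exponentially small probability, and $\int_0^tP_{kk}\le\sigma_k^2t^2$ always. Apply Lemma 1 and let $c\downarrow1$. ∎

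## IV. Optimal Mixing and Minimum Sum MSE Characterization

### A. Carriers at Electrostatic Equilibrium

Group the processes into pairs, leaving at most two unpaired. A process may also be paired with a dummy that is identically zero. Assign a charge $q_k$ and a point $z_k$ on the unit circle to each process, including dummies:

- Unpaired processes have $q_k=\sigma_k$ and occupy distinct points of $\{1,-1\}$.
- A pair $\{a,b\}$ has $q_a=q_b=\sqrt{(\sigma_a^2+\sigma_b^2)/2}$ and occupies $z_a=e^{i\omega_{ab}}$, $z_b=e^{-i\omega_{ab}}$.

Choose the angles in $[0,\pi]$ to maximize
$$\sum_{j<k}q_jq_k\log|z_j-z_k| .\tag{6}$$
The *equilibrium policy* uses regular waiting, and its $n$th unerased sample is the real number
$$y_n=\sum_{k\text{ unpaired}}z_k^nX^{[k]}_{S_n}+\sqrt2\sum_{\text{pairs }\{a,b\}}\Big(X^{[a]}_{S_n}\cos n\omega_{ab}-X^{[b]}_{S_n}\sin n\omega_{ab}\Big).$$

**Theorem 2.** *For all parameters and either service law, the equilibrium policy satisfies*
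$$\beta(\pi)\le\frac{\|q\|_1^2}{2f}+\|\sigma\|_2^2\Big(\frac1\mu+\frac f2\operatorname{Var}G\Big).\tag{7}$$
*Suppose further that $\theta=0$, service is constant, $\epsilon=0$, and at most two values occur an odd number of times among $\sigma_1,\dots,\sigma_K$. Then pairing equal values gives an optimal linear policy, and*
$$\beta^*=\frac{\|\sigma\|_1^2}{2f}+\frac{\|\sigma\|_2^2}{\mu}.\tag{8}$$

**Proof.** *Equilibrium.* The function (6) is upper semicontinuous and equals $-\infty$ when two points coincide. It therefore has a maximizer with distinct points $z_k=e^{i\omega_k}$. We claim that
$$\sum_{k\ne j}q_k\cot\frac{\omega_j-\omega_k}{2}=0\qquad\text{for every }j.\tag{9}$$
For unpaired processes, this follows from symmetry under conjugation. For a pair, the same symmetry makes the two sums opposite, and the first-order condition in $\omega_{ab}$ makes them equal.

*A receiver.* Make the unitary change of variables $Z^{[a]},Z^{[b]}=(X^{[a]}\pm iX^{[b]})/\sqrt2$ on pairs, with $Z^{[k]}=X^{[k]}$ otherwise. Then $y_n=\sum_kz_k^nZ^{[k]}_{S_n}$. Let $\alpha=q/\|q\|_1$. Consider the estimate that starts at zero, is constant between stamps, and is updated at $S_n$ by
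$$\hat Z^{[k]}\leftarrow\hat Z^{[k]}+\alpha_k\bar z_k^{\,n}\Big(y_n-\sum_jz_j^n\hat Z^{[j]}\Big).$$
Let $D=\operatorname{diag}(z_k)$, $\Pi=I-\alpha\mathbf 1^T$ and $A=\Pi D$. The rotated error after the update, $e_n=D^n(Z_{S_n}-\hat Z)$, satisfies
$$e_n=Ae_{n-1}+\Pi D^n(Z_{S_n}-Z_{S_{n-1}}),\qquad e_0=0.\tag{10}$$
By optimality of the conditional mean, $\mathbb E\operatorname{tr}P(S_n)\le\mathbb E\|e_n\|^2$.

*Reduction to Wiener processes.* Given the stamps, each coordinate of $e_n$ has the form $\sum_k\int\phi_k\,dX^{[k]}$ for deterministic step functions $\phi_k$. The map from $dB^{[k]}$ to $dX^{[k]}$ has frequency response $\sigma_ki\omega/(i\omega+\theta_k)$, of modulus at most $\sigma_k$. By Plancherel's theorem and independence, $\mathbb E\|e_n\|^2$ is largest when $\theta=0$. We compute it in that case.

*Stability.* The matrix determinant lemma gives
$$\det(zI-A)=z\prod_k(z-z_k)\sum_k\frac{\alpha_k}{z-z_k}.$$
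No $z_k$ is a root. A nonzero root thus satisfies $\sum_k\alpha_k(z-z_k)/|z-z_k|^2=0$, so it is a strict convex combination of distinct points of the unit circle. Hence $A$ has spectral radius less than one.

*Steady state.* The increment of $Z$ in (10) is uncorrelated with $e_{n-1}$, and its covariance has diagonal entries $q_k^2/f$. After rotation by $D^n$, its off-diagonal entries average to zero over $n$, because the $z_k$ are distinct. The Cesàro means of $\mathbb Ee_ne_n^*$ therefore converge to $C/f$, where $C$ is the unique solution of
$$C=\Pi\big(DCD^*+\operatorname{diag}(q_k^2)\big)\Pi^*.\tag{11}$$
We claim that this solution is the Hermitian matrix
$$C_{jk}=\frac{q_jq_k}{z_j\bar z_k-1}\quad(j\ne k),\qquad C_{jj}=\frac{q_j(\|q\|_1-q_j)}2 .$$
Entry by entry, $DCD^*+\operatorname{diag}(q_k^2)=C+qq^T$. Moreover,
$$\frac1{e^{i\omega}-1}=-\frac12-\frac i2\cot\frac\omega2 ,$$
so (9) says exactly that $C\mathbf 1=0$. Thus $\Pi C\Pi^*=C$. Since $\Pi q=0$, equation (11) holds.

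We obtain $\operatorname{tr}C=(\|q\|_1^2-\|\sigma\|_2^2)/2$. Substituting in Lemma 2, with $d_k\le1/\mu$, $m_k\le1$, $g_k\le1/f$ and $V_k(s)\le\sigma_k^2s$, proves (7). Under the further assumptions, $q=\sigma$ and $\operatorname{Var}G=0$, so (7) meets Theorem 1. ∎

**Remark 1.** For $K=2$, leave both processes unpaired. The policy then sends $X^{[1]}+X^{[2]}$ and $X^{[1]}-X^{[2]}$ in turn. In the setting of (8), MAF applied to the sum and the difference is thus optimal *for all $\sigma_1,\sigma_2$ simultaneously*. For $K=3$ with $\sigma_2=\sigma_3$, equation (9) gives $\cos\omega_{23}=-\sigma_1/(\sigma_1+\sigma_2)$ when $z_1=1$. The parity condition also holds for any collection of isotropic Brownian motions in the plane.

**Remark 2.** In the setting of (8), let $f_{\max}\ge\mu$. Completing the square shows that a scheduler's excess over (8) is a positive combination of its idle time and the squared deviations of its inter-sample times from $\|\sigma\|_1/(\mu\sigma_k)$. Each inter-sample time is a multiple of $1/\mu$ plus idle time. Hence all schedulers stay bounded away from (8) whenever some $\|\sigma\|_1/\sigma_k$ is not an integer.

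**Remark 3.** For arbitrary $\sigma_1\ge\sigma_2\ge\cdots$, the pairs $\{3,4\},\{5,6\},\dots$ give $\|q\|_1\le\|\sigma\|_1+(\sqrt2-1)\sigma_3$. This follows from $\sqrt{2(a^2+b^2)}\le a+b+(\sqrt2-1)(a-b)$ for $a\ge b\ge0$. We have not determined the exact optimum without the parity condition.

### B. Two OU Processes

Let $K=2$, $\theta_1=\theta_2=\theta>0$ and $\sigma_1\ge\sigma_2$. Drop the index from $\lambda,m,\rho,g$, and define
$$\eta=\max\Big\{\frac{\sigma_2}{\sigma_1},\frac{1-\rho}{1+\rho}\Big\},\quad x_1=\frac{(1+\rho)\eta-(1-\rho)}{4\rho},\quad x_2=\frac{(1+\rho)/\eta-(1-\rho)}{4\rho}.$$
The *sum–difference policy* uses regular waiting and alternates between the vectors $(\sqrt{x_2}/\sigma_1,\ \pm\sqrt{x_1}/\sigma_2)$. If $\sigma_2/\sigma_1\le(1-\rho)/(1+\rho)$, it samples only the first process.

**Theorem 3.** *If $\sigma_2/\sigma_1\ge(1-\rho)/(1+\rho)$, then for either service law and all $\epsilon$ and $f_{\max}$, the sum–difference policy satisfies*
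$$\beta(\pi)\le\frac{\sigma_1^2+\sigma_2^2}{2\theta}\Big(1-\frac{mf(1-\rho^2)}{4\theta}\Big)-\frac{mf(1+\rho)(1-\rho)^2}{16\,\theta^2\rho}(\sigma_1-\sigma_2)^2 .\tag{12}$$
*If service is constant, $\epsilon=0$ and $f_{\max}\ge\mu$, then the policy is optimal among linear policies for every ratio $\sigma_2/\sigma_1$, and (12) is an equality in its range.*

The first term of (12) is the sum MSE of ordinary MAF under regular waiting. The second is the gain from mixing.

**Proof.** For $\xi\in\mathbb R^2$, write $\xi_k'=1-(1-\rho)\xi_k$. Expanding shows that
$$\xi_1'\xi_2'\le(1+\rho)^2\xi_1\xi_2\iff(4\rho\xi_1+1-\rho)(4\rho\xi_2+1-\rho)\ge(1+\rho)^2 .\tag{13}$$
The second form shows that $x$ minimizes $\sigma_1^2\xi_1+\sigma_2^2\xi_2$ over all $\xi\ge0$ satisfying (13). It meets (13) with equality, and $x'\ge0$.

*Achievability.* Divide process $k$ by $\sigma_k\sqrt g$. A gap then maps the mean covariance $P$ to $\rho P+I$. Let $c_\pm=(\sqrt{x_1},\pm\sqrt{x_2})^T$. The matrix
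$$\rho\,c_\mp c_\mp^T+I-c_\pm c_\pm^T$$
has diagonal $x'$ and determinant $x_1'x_2'-(1+\rho)^2x_1x_2=0$. It therefore equals $vv^T$ for some $v$.

In these coordinates, the policy's vectors are alternately orthogonal to $c_+$ and $c_-$. For $u\perp c_\pm$, we have $\Psi_u(c_\pm c_\pm^T+vv^T)=c_\pm c_\pm^T$. By concavity, monotonicity and induction, $\mathbb EP(S_n)\preceq c_\pm c_\pm^T$, with alternating signs. In the original units, $a_k(N)\le\sigma_k^2gx_k$, and Lemma 2 gives (12).

*Converse without waiting.* Let service take time $T=1/\mu$, with $\epsilon=0$. In the rescaled units, consider any sequence
$$P_n=\Psi_{u_n}(\rho P_{n-1}+I),\qquad P_0=0.$$
Each $P_n$ has rank at most one and is bounded by $I/(1-\rho)$. Let $\xi$ be the average of the diagonals of $P_1,\dots,P_N$.

Fix $W=\operatorname{diag}(w_1,w_2)\succ0$ and put $\tau_n=\operatorname{tr}WP_n$. In the plane, $\det(aa^T+bb^T)\le\|a\|^2\|b\|^2$. Apply this to $\rho P_{n-1}+I=P_n+v_nv_n^T$, after multiplying on both sides by $W^{1/2}$:
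$$w_1w_2(1+\rho\operatorname{tr}P_{n-1})\le\tau_n(w_1+w_2+\rho\tau_{n-1}-\tau_n).$$
Average over $n$. Using $\sum_n\tau_n\tau_{n-1}\le\sum_n\tau_n^2$ and Jensen's inequality, we get
$$w_1w_2\big(1+\rho(\xi_1+\xi_2)-O(1/N)\big)\le(w\cdot\xi)(w\cdot\xi').$$
Divide by $w_1w_2$ and take the infimum over $w$:
$$1+\rho(\xi_1+\xi_2)-O(1/N)\le\xi_1\xi_2'+\xi_2\xi_1'+2\sqrt{\xi_1\xi_2\xi_1'\xi_2'} .$$
This rearranges to
$$\Big(\sqrt{\xi_1'\xi_2'}-\sqrt{\xi_1\xi_2}\Big)^2\le\rho^2\xi_1\xi_2+O(1/N).$$
The error term is uniform in the vectors $u_n$, so every limit point of $\xi$ satisfies (13).

Return to the original units, and set
$$p^*=\frac1T\sum_k\Big(\int_0^TV_k(s)\,ds+\sigma_k^2g^2x_k\Big).$$
We have shown that the integral of $\operatorname{tr}P$ over the first $N$ services is at least $NTp^*-o(N)$, uniformly in the vectors.

*Waiting does not help.* Since $P\preceq\Sigma/\lambda$, the flow (2) increases $P$. Deleting all idle periods while keeping the vectors therefore lowers $P$ during every service. So does setting $P=0$ after the first sample. The preceding bound thus applies to the busy time of any policy.

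During idle periods after time $T$, the latest sample is at least $T$ old. Hence
$$\operatorname{tr}P\ge\sum_kV_k(T)\ge\sum_k\frac1{2T}\int_0^{2T}V_k(s)\,ds\ge p^* .$$
The second inequality is concavity of $V_k$. The third compares $x$ with $(\frac12,\frac12)$, the point of (13) given by ordinary MAF. Every policy therefore has $\liminf_t\sum_kp_k(t)\ge p^*$. By Lemma 1, this matches the achievability bound. ∎

With a fast server, a scheduler can give each process almost any period it likes. Mixing still wins.

**Corollary 1.** *Let service be exponential, and fix $\sigma_1>\sigma_2$, $\epsilon$ and $f_{\max}$. Let $\beta_{\rm sch}$ be the infimum of $\beta$ over all feasible schedulers, with arbitrary waiting. Then, with $f=(1-\epsilon)f_{\max}$, the sum–difference policy $\pi$ satisfies*
$$\liminf_{\mu\to\infty}\big(\beta_{\rm sch}-\beta(\pi)\big)\ge\frac{\theta(\sigma_1-\sigma_2)^2}{6f^2}+o(\theta)\qquad\text{as }\theta\downarrow0 .$$

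**Proof.** Under a scheduler, $P_{kk}$ is $V_k$ evaluated at the time since the last stamp of process $k$. Lemma 1, the bound $\lambda p_k\le\sigma_k^2$ and Jensen's inequality give, for every $\mu$,
$$\beta_{\rm sch}\ge\inf_{f_1+f_2\le f}\ \sum_kf_k\int_0^{1/f_k}V_k(s)\,ds .$$
As $\theta\downarrow0$, the minimizing rates tend to $f\sigma_k/\|\sigma\|_1$. Since $V_k(s)\ge\sigma_k^2(s-\theta s^2)$, the right side is at least
$$\frac{\|\sigma\|_1^2}{2f}-\frac{2\theta\|\sigma\|_1^2}{3f^2}+o(\theta).$$
As $\mu\to\infty$, we have $m\to1$ and $\rho\to e^{-2\theta/f}$. For small $\theta$, (12) applies, and its limit is
$$(\sigma_1^2+\sigma_2^2)\Big(\frac1f-\frac{4\theta}{3f^2}\Big)-(\sigma_1-\sigma_2)^2\Big(\frac1{2f}-\frac\theta{2f^2}\Big)+O(\theta^2).$$
Subtracting gives the claim. ∎

### C. Mixing Without the Statistics

Call a policy *blind* if the sensor's rule does not depend on $(\theta,\sigma)$. The *random-sign policy* uses regular waiting and independent uniform vectors $u_n\in\{\pm1\}^K$. It is blind.

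**Theorem 4.** *For all $K,\theta,\sigma,\epsilon,f_{\max},\mu$ and either service law, the random-sign policy satisfies $\beta(\pi)\le2\underline\beta\le2\beta^*$. For every blind scheduler, there are process parameters with $\beta(\pi)\ge\frac K3\underline\beta\ge\frac K6\beta^*$.*

**Proof.** Let $\gamma_k=\rho_k/g_k$. We first show that
$$f\Big[\Big(1-\frac{\lambda_k}{4f}\Big)^+\Big]^2\le\gamma_k\le f .\tag{14}$$
If $\lambda_k=0$, then $\gamma_k=f$. Otherwise $\gamma_k=\lambda_k/(\rho_k^{-1}-1)$, and
$$1+\lambda_k/f\le\rho_k^{-1}\le e^{\lambda_k/f}.$$
The right inequality is Jensen's. The left follows from $e^s\ge1+s$: apart from the factor due to the constant wait, $\rho_k^{-1}$ equals $1+\lambda_k/(\mu(1-\epsilon))$ or $(e^{\lambda_k/\mu}-\epsilon)/(1-\epsilon)$, according to the service law.

This gives $\gamma_k\le f$ and $\gamma_k/f\ge s\coth s-s$, where $s=\lambda_k/(2f)$. It remains to check that $s\coth s\ge1+s^2/4$ on $(0,2]$. This holds because $(s\coth s-1)/s^2=\sum_{j\ge1}2/(s^2+\pi^2j^2)$ is decreasing and exceeds $1/4$ at $s=2$.

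*Covariance bound.* For $L>0$, let $\kappa_k>0$ solve
$$L\kappa_k(\lambda_k+\gamma_k\kappa_k)=\sigma_k^2 .$$
Each $\kappa_k$ decreases continuously from $\infty$ to $0$ as $L$ grows. Choose $L$ so that $\sum_k\kappa_k=1$, and put $b_k=L\kappa_k$.

Suppose $\mathbb EP(S_n-)\preceq\operatorname{diag}(b)$. Use the gain $\ell=\operatorname{diag}(\kappa)u_n$ in (3). Since $u_n^T\operatorname{diag}(b)u_n=L$ and $\mathbb Eu_nu_n^T=I$,
$$\mathbb EP(S_n)\preceq\operatorname{diag}(b_k-2\kappa_kb_k+L\kappa_k^2)=\operatorname{diag}\big((1-\kappa_k)b_k\big).$$
The next gap returns this bound to $\rho_k(1-\kappa_k)b_k+\sigma_k^2g_k=b_k$. By induction from $P(0)=0$, it holds for all $n$.

Lemma 2 now gives $\beta(\pi)\le\sum_k(\sigma_k^2d_k+m_k\tilde p_k)$, where
$$\tilde p_k=f\Big(\mathbb E\int_0^GV_k(s)\,ds+g_k(1-\kappa_k)b_k\Big).$$
We have $\tilde p_k\le b_k$. For $\lambda_k>0$, this is because
$$\lambda_k\tilde p_k=\sigma_k^2-f\kappa_kb_k\le\sigma_k^2-\gamma_k\kappa_kb_k=\lambda_kb_k .$$
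For $\lambda_k=0$, it follows from $\mathbb EG^2\le2/f^2$.

*Comparison with the lower bound.* Let $r$ attain (5), and put $h_k=\sigma_k^2/(\lambda_k+2r_k)$. Maximizing a quadratic over $r_k\ge0$, and then using $\kappa_k\le1$ and (14), gives
$$\Big(1-\frac{r_k}{2f\kappa_k}\Big)(\lambda_k+2r_k)\le\lambda_k+f\kappa_k\Big[\Big(1-\frac{\lambda_k}{4f\kappa_k}\Big)^+\Big]^2\le\lambda_k+\gamma_k\kappa_k=\frac{\sigma_k^2}{b_k}.$$
Equivalently, $b_k\le h_k+Lr_k/(2f)$. Summing over $k$ gives $L\le2\sum_kh_k$. Also $h_k\le\sigma_k^2d_k+m_kh_k$, so $\sum_kh_k\le\underline\beta$. Therefore
$$\beta(\pi)\le\sum_k(\sigma_k^2d_k+m_kh_k)+\frac L2\le2\underline\beta .$$

*Blind schedulers.* Take $\theta=0$ and all $\sigma_j=1$. By Theorem 1, some $k$ has $\limsup_tp_k(t)\ge K/(2f)$. Under a blind scheduler, this process's error does not depend on the other $\sigma_j$. Let them tend to zero. Then $\beta(\pi)\ge1/\mu+K/(2f)$, while $\underline\beta\to1/\mu+1/(2f)$. Since $f\le\mu$, the limiting ratio is at least $(K+2)/3$. Finally, $\beta^*\le2\underline\beta$ by the first part. ∎

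The same loss applies to MAF under any waiting rule, blind or not, because MAF delivers each process at rate at most $f/K$.

## V. Numerical Results

In this section, we evaluate the closed forms for Wiener processes with constant service, $\mu=1$, $\epsilon=0$ and $f_{\max}\ge1$. Zero-wait MAF has sum MSE $(1+K/2)\|\sigma\|_2^2$. The covariance bound in the proof of Theorem 4 gives at most $\|\sigma\|_1^2+\|\sigma\|_2^2/2$ for random signs. The optimum is (8).

| $\sigma$ | $K$ | MAF | Random signs (upper bound) | Equilibrium policy (optimal) |
|---|---|---|---|---|
| $(3,1)$ | 2 | 20 | 21 | 18 |
| $(4,1,1)$ | 3 | 45 | 45 | 36 |
| $(10,1,\dots,1)$ | 11 | 715 | 455 | 310 |
| $(100,1,\dots,1)$ | 101 | 520,150 | 45,050 | 30,100 |

In the first two rows, Remark 2 shows that no scheduler reaches the last column. In the last two, the loss of MAF grows with $K$, while random signs remain within about $1.5$ times the optimum. With exponential service of the same mean, all three formulas increase by $\|\sigma\|_2^2/2$. The last column as printed remains a lower bound in that case, and the exact optimum is open.
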